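# Fractional Complexity of Well-Posed Inverse Problems: A Levenberg–Marquardt Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a square nonlinear system whose Jacobian is $L$-Lipschitz and has singular values in $[\sigma,\kappa\sigma]$. The best known dimension-free bound on the cost of reaching the region of quadratic convergence is $O(N)$, where $N=L\|F(x_0)\|/\sigma^2$. We prove that, for every condition number $\kappa>1$, the true complexity is the fractional power $N^{1-\kappa^{-\Theta(1)}}$. The upper bound is attained by Levenberg–Marquardt steps combined with recursive extrapolation. The lower bound holds for all randomized algorithms with access to the full Jacobian. For general least squares problems with a bounded Jacobian, of any rank and with any residual, we improve $O(N)$ to $o(N)$.

## 1 Introduction

We study the cost of solving a nonlinear inverse problem $F(x)=0$ from a distant starting point. The standard tool is the Levenberg–Marquardt (LM) method [8, 9], which converges quadratically near a solution under an error bound [14]. Bergou, Diouane and Kungurtsev [2] gave a single LM algorithm with both this local rate and a worst-case complexity bound. Their global analysis assumes a bounded Jacobian, and their local analysis assumes an error bound.

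We ask what the two properties give together. Suppose that the system is square and that both hold globally, in the sense that the singular values of the Jacobian always lie in $[\sigma,\kappa\sigma]$. The problem is then well posed for every right-hand side and has no spurious stationary points. How long must the global phase last?

The known answer is linear in the Kantorovich number $N=L\|F(x_0)\|/\sigma^2$. Nesterov [10] and Polyak and Tremba [12] proved that regularized Gauss–Newton and damped Newton methods enter the quadratic regime after $O(N)$ steps. Yudin and Gasnikov [15] obtained this bound for an LM method. They also proved a lower bound $\Omega(N)$ for methods that move in the span of the Jacobian rows, and they discuss a related bound of Shi and Wang. Their hard instance is a single equation in many unknowns, and their problem class puts no upper bound on the Jacobian.

We show that the linear bound is not optimal for any fixed $\kappa$. There are absolute constants $c_1,c_2>0$ such that, for every $\kappa>1$ and all large $N$, the optimal number $Q(\kappa,N)$ of evaluations satisfies
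$$
N^{1-\kappa^{-c_1}}\ \le\ Q(\kappa,N)\ \le\ N^{1-\kappa^{-c_2}}. \tag{1}
$$
Thus a polynomial speed-up is always possible. On the other hand, even systems with $\kappa=1.001$ require a positive power of $N$, and no exponent below one works for all $\kappa$. Table 1 compares the results.

*Table 1. Cost of the global phase for $m$ equations in $n$ unknowns.*

| | Problem class | Upper bound | Lower bound |
|---|---|---|---|
| [10, 12] | $m\le n$, no bound $\kappa$ | $O(N)$ | none |
| [15] | $m\le n$, no bound $\kappa$ | $O(N)$ | $\Omega(N)$, with $m=1$ |
| This work | $m=n$, any $\kappa>1$ | $72N^{1-1/(150\kappa^2)}$ | $N^{1-\kappa^{-c_1}}$ |
| This work | $m=n$, $\kappa$ near $1$ | $N^{O(\kappa-1)}$ | $N^{\Omega(\kappa-1)}$ |
| This work | any $m,n$, bounded Jacobian | $o(N)$ | none |

Several ingredients are classical. Our algorithms use the secant predictor of continuation methods [1]. Their analysis rests on the principle that a Lipschitz curve is nearly straight at most scales [4, 7]. Slow spirals and midpoint estimates for near-isometries go back to John [6] and Gevirtz [5]. The lower bound uses the zero-chain and random rotation technique in the form given by Carmon et al. [3]. Its new ingredient is an invertible zero-chain whose condition number does not grow with its length.

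Section 2 presents the algorithms and Section 3 bounds their cost. Section 4 reduces the lower bound to the existence of certain planar maps. Section 5 constructs these maps and proves (1), and Section 6 concludes.

## 2 A Recursive Levenberg–Marquardt Algorithm

All norms are Euclidean or operator norms, and $J$ denotes the Jacobian of $F$.

**Assumption 2.1.** The map $F:\mathbb R^n\to\mathbb R^n$ is differentiable, $J$ is $L$-Lipschitz, and the singular values of $J(x)$ lie in $[\sigma,\kappa\sigma]$ for all $x$. Moreover $L\|F(x_0)\|/\sigma^2\le N$, where $N\ge1$.

An *evaluation* returns $F(x)$ and $J(x)$. We define $Q(\kappa,N)$ as the least number of evaluations that suffices in every dimension to return a point with $\|F(x)\|\le\sigma^2/(2L)$. The algorithm may be randomized and knows $\sigma,L,\kappa,N$. It must succeed with probability at least $1/2$ on every problem satisfying Assumption 2.1.

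Replacing $F$ by $u\mapsto (L/\sigma^2)F(x_0+\sigma u/L)$, we assume $\sigma=L=1$ in Sections 2 and 3. Hadamard's theorem [11, Theorem 5.3.10] states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded $J^{-1}$ is a diffeomorphism onto $\mathbb R^n$. Hence
$$
\|x-x'\|\le\|F(x)-F(x')\|\le\kappa\|x-x'\|. \tag{2}
$$

Given a point $x$ and a target $y$, write $R=F(x)-y$ and $r=\|R\|$. We use the regularization parameter $\gamma=\mu r^2$ of [2, 14], with any $\mu\in[0,1]$:
$$
\mathrm{LM}(x,y)=x+s,\qquad s=-(J^\top J+\gamma I)^{-1}J^\top R .
$$

**Lemma 2.1.** If $r\le1/2$, then $\|F(\mathrm{LM}(x,y))-y\|\le r^2$.

*Proof.* We have $\|s\|\le r$ and $\|R+Js\|=\|\gamma(JJ^\top+\gamma I)^{-1}R\|\le r^3$. The new residual is therefore at most $r^3+r^2/2\le r^2$. ∎

So once the residual is at most $1/2$, another $\lceil\log_2\log_2(1/\epsilon)\rceil$ steps reduce it to $\epsilon$. Our main algorithm solves half of the problem and then guesses that the second half resembles the first.

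> **Algorithm 1.** $\mathrm{Solve}(x,y)$, with $r=\|F(x)-y\|$.
>
> 1. If $r\le1/2$, return $\mathrm{LM}(\mathrm{LM}(x,y),y)$.
> 2. Compute $x_1=\mathrm{Solve}\big(x,\tfrac12(F(x)+y)\big)$ and set $z=2x_1-x$.
> 3. If $\|F(z)-y\|\le r/4$, return $\mathrm{Solve}(z,y)$. Otherwise return $\mathrm{Solve}(x_1,y)$.

Algorithm 1 does not use $\kappa$. When $\kappa$ is close to one, it pays to extrapolate much further, which the next variant does.

> **Algorithm 2.** $\mathrm{Halve}(x,y)$, with $r=\|F(x)-y\|$ and an integer parameter $k\ge1$.
>
> 1. If $r\le1/2$, return $\mathrm{LM}(x,y)$.
> 2. Set $y'=F(x)+2^{-k}(y-F(x))$ and compute $x_1=\mathrm{Halve}(\mathrm{Halve}(x,y'),y')$.
> 3. Return $x+2^k(x_1-x)$.

## 3 Worst-Case Evaluation Complexity

### 3.1 Arbitrary condition number

Let $T(x,y)$ be the number of calls that end in Step 1 during $\mathrm{Solve}(x,y)$. There are $T-1$ other calls, so the run uses at most $3T$ evaluations, including the one at $x$.

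**Lemma 3.1.** $\mathrm{Solve}(x,y)$ terminates with residual at most $1/16$, and $T(x,y)\le\max\{1,16r-1\}$.

*Proof.* For $r\le1/2$ this follows from Lemma 2.1. For $r>1/2$, the first recursive call starts with residual $r/2$. By induction, the second starts with residual at most $r/2+1/16\le5r/8$. Hence the recursion terminates, and $T\le(8r-1)+8r$. ∎

A successful guess in Step 3 saves work at once. A failed guess shows that the preimage of the segment $[F(x),y]$ bends, so that its two halves have longer chords than the whole would suggest. By (2), chords cannot keep lengthening, and this limits the number of failures.

**Theorem 3.1.** Under Assumption 2.1, $\mathrm{Solve}(x_0,0)$ uses at most $72N^{\alpha}$ evaluations, where $\alpha=1-1/(150\kappa^2)$.

*Proof.* Put $x^*=F^{-1}(y)$ and $v=\|x^*-x\|/r\in[0,1]$, with $v=0$ if $r=0$. We prove by induction on the recursion that
$$
T(x,y)\le 3(8-v^2)\max\{1,r\}^{\alpha}. \tag{3}
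$$
For $r\le100\kappa^2$ this follows from Lemma 3.1, because $(100\kappa^2)^{1-\alpha}\le100^{1/150}<21/16$. Let $r>100\kappa^2$.

If $z$ is accepted, then
$$
T\le24\big((r/2)^\alpha+(r/4)^\alpha\big)\le18\cdot4^{1-\alpha}r^\alpha\le21r^\alpha ,
$$
which implies (3).

Suppose that $z$ is rejected. Let $\bar x=F^{-1}(\tfrac12(F(x)+y))$ and
$$
u_1=\frac{2(\bar x-x)}r,\qquad u_2=\frac{2(x^*-\bar x)}r,\qquad e=\frac1{8r}\le\frac1{800\kappa^2}.
$$
Then $\|u_i\|\le1$, $v=\|u_1+u_2\|/2$ and $\|x_1-\bar x\|\le er/2$. We also have
$$
z-x^*=2(x_1-\bar x)+\tfrac r2(u_1-u_2),\qquad \|z-x^*\|>\frac r{4\kappa}.
$$
It follows that $\|u_1-u_2\|\ge1/(2\kappa)-2e$, and therefore
$$
\tfrac14\|u_1-u_2\|^2-2e\ \ge\ \frac1{18\kappa^2}. \tag{4}
$$

The first recursive call has residual $r/2$, and its value of $v$ is $\|u_1\|$. The second has residual at most $(1+e)r/2$, and its value of $v$ is at least $\|u_2\|-2e$. The square of that value is then at least $\|u_2\|^2-4e$. The induction hypothesis, the parallelogram law and (4) give
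$$
\begin{aligned}
T&\le3(r/2)^\alpha(1+e)\big(16-\|u_1\|^2-\|u_2\|^2+4e\big)\\
&=3r^\alpha\,2^{1-\alpha}(1+e)\big(8-v^2-\tfrac14\|u_1-u_2\|^2+2e\big)\\
&\le3r^\alpha(8-v^2)\exp\Big(\frac1{\kappa^2}\Big(\frac{\ln2}{150}+\frac1{800}-\frac1{144}\Big)\Big).
\end{aligned}
$$
The last exponent is negative, so (3) holds. In particular $3T(x_0,0)\le72N^\alpha$. ∎

### 3.2 Condition number close to one

**Lemma 3.2.** For all $x,d\in\mathbb R^n$, we have $\|F(x+d)-2F(x)+F(x-d)\|\le2(\kappa^2-1)\|d\|$.

*Proof.* Let $A=F(x-d)$, $B=F(x+d)$, $M=F(x)$, and assume that $w=2M-A-B\ne0$. Since $F$ is onto, $Z=M+\|d\|w/\|w\|$ equals $F(z)$ for some $z$, and $\|z-x\|\le\|d\|$. Consider the identity
$$
\|Z-A\|^2+\|Z-B\|^2-2\|Z-M\|^2=\|M-A\|^2+\|M-B\|^2+2\langle Z-M,w\rangle .
$$
By (2) and the parallelogram law, the left side is at most $(4\kappa^2-2)\|d\|^2$. The right side is at least $2\|d\|^2+2\|d\|\|w\|$. ∎

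**Theorem 3.2.** Let Assumption 2.1 hold with $0<\kappa^2-1\le1/10$, and let $k=\lfloor1/(5(\kappa^2-1))\rfloor$. Repeated calls of $\mathrm{Halve}(\cdot,0)$ reach residual $1/2$ within $1+8k(2N)^{1/k}$ evaluations, and $1/k\le10(\kappa^2-1)$.

*Proof.* We show by induction that each call at least halves its residual. Lemma 2.1 covers Step 1. Otherwise let $d=x_1-x$ and $D(u)=F(x+u)-F(x)$. The two inner calls give $\|F(x_1)-y'\|\le2^{-k}r/4$. Hence
$$
\|2^kD(d)-(y-F(x))\|\le r/4,\qquad 2^k\|d\|\le5r/4 .
$$
Lemma 3.2 gives $\|2^{-i-1}D(2^{i+1}d)-2^{-i}D(2^id)\|\le(\kappa^2-1)\|d\|$ for every $i$. Summing over $0\le i<k$ yields
$$
\|D(2^kd)-2^kD(d)\|\le k(\kappa^2-1)2^k\|d\|\le r/4 .
$$
The returned point therefore has residual at most $r/2$.

For $r>1/2$, the recursion tree is binary and has depth at most $\lceil\log_2(2r)/k\rceil$. Each node costs one evaluation, so a call costs at most $4(2r)^{1/k}$. Summing over the successive halvings, and using $1-2^{-1/k}\ge1/(2k)$, gives the bound. ∎

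### 3.3 General least squares problems

In this subsection only, $F:\mathbb R^n\to\mathbb R^m$ has an $L$-Lipschitz Jacobian with $\|J\|\le\kappa\sigma$, where $\kappa\ge1$. Nothing is assumed about the rank or the minimal residual, and $\sigma$ is now a stationarity tolerance. We call $x$ *terminal* if
$$
\|J(x)^\top F(x)\|<\sigma\|F(x)\|\qquad\text{or}\qquad\|F(x)\|\le\kappa^2\sigma^2/L .
$$

Normalize $\sigma=L=1$ and put $\phi=\|F\|$, which is $\kappa$-Lipschitz. We use Nesterov's "three squares" bound (see [15]):
$$
\phi(x+s)\le\|F+Js\|+\tfrac12\|s\|^2\le\psi(s):=\frac\phi2+\frac{\|F+Js\|^2}{2\phi}+\frac{\|s\|^2}2 .
$$
The minimizer $s$ of $\psi$ is the LM step with $\gamma=\phi$. If $\|J^\top F\|\ge\phi>0$, it satisfies
$$
\phi-\psi(s)=\frac{F^\top J(J^\top J+\phi I)^{-1}J^\top F}{2\phi}\ge\max\Big\{\frac{\|s\|^2}2,\ \frac{\phi}{2(\kappa^2+\phi)}\Big\}. \tag{5}
$$
In particular, once $\phi\le\kappa^2$, each step multiplies $\phi$ by at most $1-1/(4\kappa^2)$ until the stationarity test is met.

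An *$(\ell,g,c)$-move* is a procedure that, from any point, is either interrupted by finding a terminal point or completes. If it completes, it has used at most $c$ evaluations, moved by at most $\ell$, and lowered $\phi$ by at least $g\ell$. By (5) and the convexity of $\psi$, the step $s/\max\{1,\|s\|\}$ is a $(1,\frac14,1)$-move, and hence a $(1,\frac14,8)$-move.

**Lemma 3.3.** Let $g\ge1/8$, $c\ge8$, $0<\theta\le1/2$, $\delta=2^{-13}\theta^2/\kappa^2$ and $k=\lceil1/\delta\rceil$. Any $(\ell,g,c)$-move yields a $(2^k\ell,(1-\theta)g,\frac78 2^kc)$-move.

*Proof.* Let $M_0$ be the given move. To run $M_i$ at $x$, compute $x_1=M_{i-1}(x)$ and $z=2x_1-x$. Return $z$ if $\phi(x_1)-\phi(z)\ge(1-\theta)2^{i-1}g\ell$, and return $x_2=M_{i-1}(x_1)$ otherwise.

For a completed run, write the displacement as $2^i\ell v$ and the number of calls of $M_0$ as $2^i\pi$. Then $(v,\pi)$ is the mean of the pairs $(v_1,\pi_1)$ and $(v_2,\pi_2)$ of the two halves, where $(v_2,\pi_2)=(v_1,0)$ if $z$ is accepted. By induction, $\|v\|\le1$, $\pi\le1$, and $\phi$ decreases by at least $2^ig\ell(1-\theta+\theta\pi)$.

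Put $B=\pi+\|v\|^2/8$, so that
$$
B=\tfrac12(B_1+B_2)-\tfrac1{32}\|v_1-v_2\|^2 .
$$
If $\pi_2<1/2$, then $B_2\le5/8$. If $\pi_2\ge1/2$, then $z$ was rejected, so $\phi(z)-\phi(x_2)\ge2^{i-2}g\ell\theta$. This gives $\|v_1-v_2\|\ge\theta/(16\kappa)$, and hence $B\le\frac12(B_1+B_2)-\delta$. In both cases, induction yields $B\le\max\{3/4,\ 9/8-i\delta\}$.

For $i=k$ we obtain $\pi\le3/4$. There are fewer than $2^k$ test points $z$, so the cost is at most $\frac342^kc+2^k\le\frac782^kc$. ∎

**Theorem 3.3.** Let $L\|F(x_0)\|/\sigma^2\le N$, where $N\ge1$. A terminal point can be found with
$$
O\Big(N\exp\big(-c_0(\kappa^{-2}\ln N)^{1/3}\big)\Big)
$$
evaluations, where $c_0>0$ and the implied constant are absolute.

*Proof.* Let $j\ge0$ be the largest integer with $2^{16}\kappa^2j^3\le\frac12\log_2N$. Apply Lemma 3.3 a total of $j$ times, with $\theta=1/(2j)$. The result is an $(\ell,\frac18,8(\frac78)^j\ell)$-move with $\ell\le\sqrt N$. By induction, even an interrupted run uses at most $2\ell-1$ evaluations. At most $8N/\ell$ successive runs can complete, so the total cost is at most $64(\frac78)^jN+2\sqrt N$. ∎

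For fixed $\kappa$ this is $o(N)$, so the linear lower bound of [15] cannot hold with $\kappa$ bounded. There is no gain when $\sigma\to0$ with all other data fixed, since $\kappa^2$ is then proportional to $N$.

## 4 Lower Complexity Bounds

The hard instance is a binary tree of planar maps $(a,b)\mapsto(t,s)$. The output $t$ is passed up the tree, while $s$ becomes a component of the residual. While $b$ is near zero, each map does nothing until $a$ leaves $[-1,1]$. Its output $t$ exceeds a threshold $\Lambda$ only after $b$ has left $[-1,1]$ too. Each level therefore doubles the work and multiplies the scale by $\Lambda$.

The difficulty is to keep the condition numbers of the levels from multiplying. Condition (G4) below prevents this, in the manner of a dissipation inequality [13]. Subscripts $a,b,t,s$ denote partial derivatives. We fix a $C^\infty$ nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

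**Definition 4.1.** Let $\Lambda\ge2$ and $K>1$. Put $w(u)=1$ for $|u|\le1$ and $w(u)=K$ otherwise. A *$(\Lambda,K)$-gate* is a $C^\infty$ family $\Phi_\theta:\mathbb R^2\to\mathbb R^2$, $\theta\in[0,1]$, with $\Phi_0=\mathrm{id}$ and $\Phi_1(a,b)=(t,s)$, that satisfies the following conditions.

- **(G1)** The singular values of $D\Phi_\theta$ lie in $[1/K,K]$. The derivatives $D^2\Phi_\theta$, $\partial_\theta D\Phi_\theta$ and $\partial_\theta^2D\Phi_\theta$ are bounded.
- **(G2)** For some $h\in(0,1]$, every $\Phi_\theta$ is the identity on $[-1,1]\times[-h,h]$.
- **(G3)** Wherever $|t|>\Lambda$, we have $|b|>1$, $t_b=1$ and $t_a=s_b=0$.
- **(G4)** At every point and for every $(\dot a,\dot b)$, the vector $(\dot t,\dot s)=D\Phi_1\,(\dot a,\dot b)$ satisfies
$$
\dot t^2+\frac{\dot s^2}K\le w(a)\dot a^2+w(b)\dot b^2,\qquad \dot t^2+K\dot s^2\ge\frac{\dot a^2}{w(a)}+\frac{\dot b^2}{w(b)} .
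$$

Fix a gate. In this section $C$ denotes constants that depend only on the gate. Let $H_0$ be the identity of $\mathbb R$. For $x=(x',x'')\in\mathbb R^{2^\ell}$, write $H_{\ell-1}(x')=(a,u')$ and $H_{\ell-1}(x'')=(b,u'')$ with $a,b\in\mathbb R$. Define
$$
H_{\ell,\theta}(x)=(t,u',s,u''),\qquad (t,s)=\Lambda^{\ell-1}\Phi_\theta(\Lambda^{1-\ell}a,\Lambda^{1-\ell}b),\qquad H_\ell=H_{\ell,1}.
$$

**Lemma 4.1.** The singular values of $DH_\ell$ lie in $[1/K,K]$. Those of $DH_{\ell,\theta}$ lie in $[K^{-2},K^2]$, and $\|D^2H_{\ell,\theta}\|\le C$.

*Proof.* We first strengthen (G4) to
$$
w(t/\Lambda)\dot t^2+\frac{\dot s^2}K\le w(a)\dot a^2+w(b)\dot b^2,\qquad \frac{\dot t^2}{w(t/\Lambda)}+K\dot s^2\ge\frac{\dot a^2}{w(a)}+\frac{\dot b^2}{w(b)} . \tag{6}
$$
Only the case $|t|>\Lambda$ needs an argument. There (G3) gives $\dot t=\dot b$, $w(t/\Lambda)=w(b)$ and $\dot s=s_a\dot a$. So (6) follows from (G4) applied to $(\dot a,0)$.

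Write $H_\ell(x)=(t,u)$. By (6) and induction on $\ell$,
$$
w(t/\Lambda^\ell)\dot t^2+\frac{\|\dot u\|^2}K\le K\|\dot x\|^2,\qquad \frac{\dot t^2}{w(t/\Lambda^\ell)}+K\|\dot u\|^2\ge\frac{\|\dot x\|^2}K .
$$
This proves the first claim. The second follows from it and (G1).

Finally, $H_{\ell,\theta}=A_\ell\circ\dots\circ A_1$, where $A_i$ applies the gates of level $i$ to disjoint pairs of coordinates. Thus $\|D^2A_i\|\le C\Lambda^{1-i}$. The Jacobian of each $A_i\circ\dots\circ A_1$ has singular values in $[K^{-2},K^2]$, so that of $A_\ell\circ\dots\circ A_{i+1}$ has norm at most $K^4$. The chain rule gives $\|D^2H_{\ell,\theta}\|\le CK^8\sum_i\Lambda^{1-i}$, which is bounded independently of $\ell$. ∎

For $0\le j<2^\ell$, let $\Omega_j=\{x:|x_i|<h\text{ for all }i>j\}$.

**Lemma 4.2.**

1. If $|x_{2^\ell}|\le1$, the first component of $H_\ell(x)$ has modulus at most $\Lambda^\ell$.
2. $H_{\ell,\theta}$ is the identity on $\Omega_0$.
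3. On $\Omega_j$, the first $j+1$ components of $H_{\ell,\theta}$ depend only on $x_1,\dots,x_{j+1}$, and each later component $i$ equals $x_i$.

*Proof.* Items 1 and 2 follow by induction from (G3) and (G2), respectively.

For item 3, suppose first that $j<2^{\ell-1}$. Items 1 and 2 give $|a|\le\Lambda^{\ell-1}$ and $H_{\ell-1}(x'')=x''$. By (G2), $H_{\ell,\theta}(x)=(H_{\ell-1}(x'),x'')$, and we apply the induction hypothesis to $x'$. If $j\ge2^{\ell-1}$, we apply it to $x''$ and note that the top gate involves only the components $1$ and $2^{\ell-1}+1\le j+1$. ∎

**Theorem 4.1.** If a $(\Lambda,K)$-gate exists and $\kappa\ge K^6$, then $Q(\kappa,N)\ge C^{-1}N^{\log_\Lambda2}$ for all large $N$.

*Proof.* Let $d\ge1$ and $p=2^d$. To make very distant queries useless, we switch the tree off level by level, starting from the top.

For $0\le i<d$ and $\tau\in[i,i+1]$, let $W_\tau:\mathbb R^p\to\mathbb R^p$ be the direct sum of $2^i$ copies of $H_{d-i,\chi(\tau-i)}$. Put $W_\tau=H_d$ for $\tau\le0$ and $W_\tau=\mathrm{id}$ for $\tau\ge d$. This family is smooth. It inherits the bounds on $H_{\ell,\theta}$ in Lemma 4.1, as well as item 3 of Lemma 4.2. Since $W_\tau(0)=0$, (G1) gives
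$$
\|\partial_\tau DW_\tau\|\le C,\qquad \|\partial_\tau W_\tau(\xi)\|+\|\partial^2_\tau W_\tau(\xi)\|\le C\|\xi\| . \tag{7}
$$

Let $U=(u_1,\dots,u_p)\in\mathbb R^{n\times p}$ have orthonormal columns. Put $R_0=3K^3\Lambda^d$, $\tau(x)=\nu\ln(\|x\|/R_0)$, $x_0=0$, and
$$
F_U(x)=x+U\big(W_{\tau(x)}(U^\top x)-U^\top x\big)-2\Lambda^du_1 .
$$
Here $W_{\tau(x)}=H_d$ for $\|x\|\le R_0$, so $F_U$ is smooth. Moreover $\|\nabla\tau\|=\nu/\|x\|$ and $\|\nabla^2\tau\|=\nu/\|x\|^2$.

By (7), we can choose $\nu>0$, depending only on the gate, so that the singular values of $DF_U$ lie in $[K^{-3},K^3]$. Also $\|D^2F_U\|\le L$ for some $L\ge1$ that depends only on the gate. Assumption 2.1 therefore holds with $\sigma=K^{-3}$ whenever $2LK^6\Lambda^d\le N$. We take the largest such $d$.

Suppose that $\|F_U(x)\|<\Lambda^d$, as is the case when $\|F_U(x)\|\le\sigma^2/(2L)$. Then $\|x\|\le K^3\|F_U(x)-F_U(0)\|\le R_0$, so the first component of $H_d(U^\top x)$ exceeds $\Lambda^d$. By item 1 of Lemma 4.2, every successful output satisfies
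$$
\|x\|\le R_0\qquad\text{and}\qquad|u_p^\top x|>1. \tag{8}
$$

Let $U_j$ be $U$ with all columns after the $j$th replaced by zero, and let $R=R_0e^{d/\nu}$. By item 3 of Lemma 4.2, $F_U=F_{U_{j+1}}$ on the open set
$$
O_j=\{\|x\|>R\}\cup\{U^\top x\in\Omega_j\}.
$$

Draw $U$ uniformly at random. Consider an algorithm that makes $p-2$ queries $x_1,\dots,x_{p-2}$ and outputs $x_{p-1}$, extended arbitrarily to inconsistent answers. Run it while answering its $j$th query with $F_{U_{j+1}}$. Then $x_j$ depends only on $u_1,\dots,u_j$ and the random seed. Given these, each $u_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension $n-j$. Chebyshev's inequality and a union bound give
$$
\Pr\big(x_j\notin O_j\text{ for some }j<p\big)\le\frac{p^2R^2}{h^2(n-p)}\le\frac14
\qquad\text{for } n\ge p+\frac{4p^2R^2}{h^2}.
$$
Outside this event, the run coincides with the run on $F_U$, and its output violates (8). Hence for some $U$ the algorithm succeeds with probability at most $1/4$. So $Q(\kappa,N)\ge2^d-1$. ∎

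The dimension required is polynomial in $N$. Since the sets $O_j$ are open, the bound also holds when each evaluation returns the derivatives of all orders.

## 5 Construction of the Gates

Throughout this section $\eta>0$ is sufficiently small, and $C$ and the constants in $O(\cdot)$ are absolute.

### 5.1 A gate with small distortion

**Proposition 5.1.** There is a $(\Lambda,K)$-gate with $\Lambda=8e^{1/\eta}$ and $K=1+C\eta$.

*Proof.* We take a slow spiral and straighten it near both axes. Write $z=a+ib$ and define
$$
\omega(\rho)=\tfrac\pi2\big(1-\chi(\eta\ln(\rho/4))\big),\qquad \Sigma(z)=ze^{-i\theta\omega(|z|)} .
$$
Then $\omega=0$ for $\rho\le4$, $\omega=\pi/2$ for $\rho\ge\Lambda/2$, and $|\rho\omega'|+|\rho^2\omega''|=O(\eta)$. So $D\Sigma$ is everywhere within $O(\eta)$ of a rotation.

Let $c(a)=\Sigma(a)$ for real $a$, and put
$$
E(z)=c(a)+ib\,\frac{c'(a)}{|c'(a)|},\qquad \Delta(z)=\chi(|b|-1)\big(E(z)-\Sigma(z)\big).
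$$
On the strip $|b|\le2$, both $DE$ and $D\Sigma$ are within $O(\eta)$ of the rotation $e^{-i\theta\omega(|a|)}$. Since $E=\Sigma$ on the real axis, it follows that $D\Delta=O(\eta)$. Also $\Delta$ vanishes unless $3<|a|<\Lambda/2$ and $|b|<2$. Define
$$
\Phi_\theta(z)=\Sigma(z)+\Delta(z)+i\Delta(-iz).
$$

The singular values of $D\Phi_\theta$ are $1+O(\eta)$. The map is the identity on $[-1,1]^2$ and a rotation for $|z|\ge\Lambda$. This gives (G1) and (G2). By Hadamard's theorem $\Phi_1$ is a bijection, so it preserves the disc $|z|\le\Lambda$. Outside that disc $(t,s)=(b,-a)$, which gives (G3).

For $|b|\le1$ we have $\Phi_1=E$, and $\partial_bE$ is a unit vector orthogonal to $\partial_aE$. Hence $\dot t^2+\dot s^2=\dot b^2+(1+O(\eta))\dot a^2$ there. For $|a|\le1$ we have $\Phi_1(z)=iE(-iz)$, and the same holds with $a$ and $b$ exchanged. Where both conditions hold, $\Phi_1$ is the identity. Where neither holds, the bound on the singular values suffices. This proves (G4). ∎

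### 5.2 A gate with threshold close to two

We need a pointwise test for (G4). The entries of $(D\Phi_1)^{-1}$ are
$$
a_t=\frac{s_b}\delta,\quad a_s=-\frac{t_b}\delta,\quad b_t=-\frac{s_a}\delta,\quad b_s=\frac{t_a}\delta,\qquad\text{where }\delta=t_as_b-t_bs_a .
$$

**Lemma 5.1.** Suppose that, at some point, the entries of $D\Phi_1$ and of its inverse are bounded by $P\ge2$. Then (G4) holds at that point for all $K\ge P^C$ in each of the following cases.

- **(a)** $|a|>1$ and $|b|>1$.
- **(b)** $\|\nabla t\|=1$ and $\nabla s\perp\nabla t$.
- **(c)** $|a|>1$ and, for some $\xi\in[0,1]$, we have $|t_b|,|b_t|\le1-\xi^2/P$ and $|t_a|,|s_b|\le P\xi$.
- **(d)** $|b|>1$ and $|t_a|,|a_t|\le1-1/P$.

*Proof.* Case (a) is immediate. Case (b) follows from $\dot t^2+\dot s^2/\|\nabla s\|^2=\dot a^2+\dot b^2$.

In case (c), put $g=\xi^2/P$. For $g>0$,
$$
\dot t^2\le(1+g)t_b^2\dot b^2+(1+1/g)t_a^2\dot a^2\le(1-g)\dot b^2+2P^3\dot a^2,
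$$
and the final bound also holds for $g=0$. Moreover $\dot s^2\le2P^3g\,\dot b^2+2P^2\dot a^2$. Hence $\dot t^2+\dot s^2/K\le\dot b^2+K\dot a^2$ for $K\ge3P^3$.

Since $|b_s|,|a_t|\le2P^3\xi$, the same argument applies to the inverse matrix with $2P^3$ in place of $P$. It gives $\dot b^2+\dot a^2/K\le\dot t^2+K\dot s^2$. Case (d) is case (c) with $a$ and $b$ exchanged and $\xi=1$. ∎

**Proposition 5.2.** There is a $(\Lambda,K)$-gate with $\Lambda=2+38\eta$ and $K=\eta^{-C}$.

*Proof.* The letter $P$ denotes quantities of the form $\eta^{-C}$. We construct an odd map $\Phi_1=(t,s)$ in three steps, so that
$$
0\le t_a,\ t_b,\ s_b,\ -s_a\le P,\qquad \delta=t_as_b+t_b|s_a|\ge1/P. \tag{9}
$$

*Step 1: a fan of straight lines.* Let
$$
\beta(u)=(1-2\eta)\int_0^{|u|}\big(1-\chi(v/\eta-1)\big)\,dv .
$$
This function is smooth and even, and vanishes for $|u|\le\eta$. It satisfies $|\beta'|\le1-2\eta$ and $\beta(u)\ge(1-2\eta)|u|-2\eta$.

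On $Z=[-1-\eta,1+\eta]\times[-2,2]$ we have $\eta\le1+a\beta'\le2$. The equation $b=S+a\beta(S)$ therefore defines a smooth function $S(a,b)$. It has the sign of $b$, and $|b|/2\le|S|\le|b|/\eta$. Put
$$
T=a\sqrt{1+\beta(S)^2}+\int_0^S\frac{\beta(u)}{\sqrt{1+\beta(u)^2}}\,du .
$$
The map $(T,S)$ is odd, and it is the identity for $|b|\le\eta$. Writing $\beta=\beta(S)$, differentiation gives
$$
\nabla T=\frac{(1,\beta)}{\sqrt{1+\beta^2}},\qquad \nabla S=\frac{(-\beta,1)}{1+a\beta'} .
$$
Here $\beta\le2/\eta$, and $\beta\ge1/4$ when $|b|\ge1$. Thus $(T,S)$ satisfies (9) and case (b). In addition $T_a\ge1/P$, $1-T_b\ge1/P$ and $S_b\ge1/2$. From $|S_a|/S_b=T_b/T_a$ and $2T_b(1-T_b)\le1-T_b^2=T_a^2$, we obtain
$$
2|S_a|(1-T_b)\le T_aS_b. \tag{10}
$$

We also claim that
$$
|T-b|\le1+12\eta\quad\text{on }Z. \tag{11}
$$
The odd function $T-b$ increases in $a$ and decreases in $b$, so it suffices to bound it at $(1+\eta,-2)$. For $a=1+\eta$ and $b\le0$,
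$$
|b|\le|S|-\beta\le2\eta(|S|+1)\le4\eta(\beta+1).
$$
Since $1-T_b\le1/(1+\beta^2)$, the integral of $1-T_b$ over $b\in[-2,0]$ is at most $4\eta(1+\pi/2)\le11\eta$. As $T(1+\eta,0)=1+\eta$, this proves (11).

*Step 2: the strip $|b|\le2$.* For $|a|\le1$, let $(t,s)=(T,S)$. For $a\ge1$, choose a smooth function $\bar a(a)\le1+\eta$ that equals $a$ near $1$, with $0\le\bar a'\le1$ everywhere and $\bar a'\ge\eta/4$ on $[1,3]$. Put
$$
\xi=\chi(a-2),\qquad\zeta=\big(\eta^3+(1-\eta^3)\chi(a-1)\big)\xi^2,\qquad c=1+12\eta+\eta\int_1^a\xi ,
$$
and define
$$
t=\zeta\,T(\bar a,b)+(1-\zeta)(b+c),\qquad s=\xi\,S(\bar a,b)-(1-\xi)(a+2/\eta).
$$
Extend the map to $a\le-1$ by oddness. It is smooth, and $|t-b|\le1+14\eta$. For $a\ge1$,
$$
\begin{aligned}
t_a&=\zeta\bar a'T_a+|\zeta'|(b+c-T)+(1-\zeta)\eta\xi, & 1-t_b&=\zeta(1-T_b),\\
-s_a&=\xi\bar a'|S_a|+e, & s_b&=\xi S_b,
\end{aligned}
$$
where $e=|\xi'|(S+a+2/\eta)+1-\xi$. Note that $0\le e\le C/\eta$ and that $e=0$ for $a\le2$. By (11), all the terms displayed are nonnegative.

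If $\xi\ge1/2$, then $t_as_b\ge1/P$. If $\xi\le1/2$, then $|s_a|\ge1/2$ and $t_b\ge3/4$. So (9) holds. On the part $1\le|b|\le2$ of the strip we also have
$$
t_b\ge1/5,\qquad|s_a|\ge1/P. \tag{12}
$$

We next check that $2|s_a|(1-t_b)\le t_as_b$. By (10), the first term of $|s_a|$ is covered by the first term of $t_a$. The term $e$ occurs only for $a\ge2$, where $\zeta=\eta^3\xi^2$. It is covered by the last term of $t_a$, because
$$
2e\zeta\le2C\eta^2\xi^2\le(1-\zeta)\eta\xi^2S_b .
$$
Consequently $\delta\ge|s_a|(2-t_b)$, and so
$$
0\le b_t\le\frac1{2-t_b}\le1-\frac{1-t_b}2 .
$$
Since $1-t_b\ge\xi^2/P$ and $t_a,s_b\le P\xi$, case (c) applies for $|a|>1$.

*Step 3: the whole plane.* Denote the map of Step 2 by $(\tilde t,\tilde s)$, and keep it for $|b|\le1$. For $b\ge1$, let $\chi_i(b)=\chi((b-1)/\eta-i)$ and
$$
\bar b=1+\int_1^b\chi_1,\qquad g=2+14\eta+\int_1^b(1+7\chi_2).
$$
Define
$$
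t=\chi_0\,\tilde t(a,b)+(1-\chi_0)\,g(b),\qquad s=\tilde s(a,\bar b),
$$
and extend to $b\le-1$ by oddness. Since $g\ge\tilde t$, (12) gives
$$
t_b\ge\chi_0\tilde t_b+(1-\chi_0)g'\ge1/5,\qquad |s_a|\ge1/P .
$$
So (9) persists, and case (a) applies when $|a|>1$ and $b>1$.

Now let $|a|\le1<b$. Then $t_a=\chi_0T_a\le4/\sqrt{17}$. If $s_b=0$, then $a_t=0$. Otherwise $b<1+2\eta$, so $g'=8$. Let $\beta\ge1/4$ be the slope of the fan at $(a,\bar b)$, and note that $\bar b=b$ wherever $\chi_0>0$. Then
$$
\frac1{a_t}=t_a+t_b\frac{|s_a|}{s_b}\ge t_a+\beta t_b\ge\chi_0\sqrt{1+\beta^2}+8(1-\chi_0)\beta\ge\frac{\sqrt{17}}4 .
$$
So case (d) applies, and (G4) holds on the whole plane with $K=P$.

*The remaining conditions.* For $|b|\ge1+3\eta$ we have $t_b=1$ and $t_a=s_b=0$. For $|b|\le1+3\eta$, monotonicity in $b$ and oddness give $|t|\le g(1+3\eta)\le2+38\eta$. This proves (G3).

Finally put $\Phi_\theta=(1-\theta)\,\mathrm{id}+\theta\Phi_1$. Then (G2) holds with $h=\eta$. By (9), $\det D\Phi_\theta\ge(1-\theta)^2+\theta^2\delta\ge1/P$. The second derivatives are bounded, because $D\Phi_1$ is independent of $a$ for $|a|\ge3$ and of $b$ for $|b|\ge2$, on each side. This proves (G1). ∎

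We can now combine the upper and lower bounds.

**Theorem 5.1.** There are absolute constants $c_1,c_2>0$ such that, for every $\kappa>1$ and all $N\ge N_0(\kappa)$,
$$
N^{1-\kappa^{-c_1}}\le Q(\kappa,N)\le N^{1-\kappa^{-c_2}} .
$$
The upper bound is attained deterministically by Algorithm 1 or Algorithm 2.

*Proof.* Theorems 3.1 and 3.2 give $Q=O(N^{\alpha_+})$, where $\alpha_+\le1-1/(150\kappa^2)$ for all $\kappa$ and $\alpha_+\le10(\kappa^2-1)$ for $\kappa$ near one. Hence $-\ln(1-\alpha_+)/\ln\kappa$ is bounded above on $(1,\infty)$.

Theorem 4.1 gives $Q=\Omega(N^{\alpha_-})$ with $\alpha_-=\log_\Lambda2$. Let $c>0$ denote small absolute constants. We choose the gate as follows.

- For $\kappa$ near one, Proposition 5.1 with $\eta=c(\kappa-1)$ gives $\alpha_-\ge c(\kappa-1)$.
- For large $\kappa$, Proposition 5.2 with $\eta=\kappa^{-c}$ gives $\alpha_-\ge1-28\kappa^{-c}$.
- In the remaining compact range, one fixed gate from Proposition 5.1 gives $\alpha_-\ge c$.

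Hence $-\ln(1-\alpha_-)/\ln\kappa$ is bounded below by a positive constant. Taking $c_1$ and $c_2$ strictly outside these two bounds absorbs the prefactors for large $N$. ∎

## 6 Conclusions

For well-posed square systems, the dimension-free cost of the global phase is a fractional power of the Kantorovich number. The exponent is of order $\kappa-1$ near $\kappa=1$, and it approaches one at a polynomial rate as $\kappa\to\infty$. LM steps with recursive extrapolation attain this behavior and keep the local quadratic rate.

These are worst-case statements for large $N$. For large $\kappa$, the guaranteed gain appears only when $\ln N$ is large compared with $\kappa^2$, and we have not tested the algorithms numerically. Two questions remain open here. The first is the exact exponent, since our constants $c_1$ and $c_2$ differ. The second is whether the saving in Theorem 3.3 for general least squares problems can be made polynomial.
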